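\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathds{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Imin}{I_{\min}}

\begin{document}
\title{Delay-Interference Tradeoff for Cognitive Radio Uplinks That See Only Which Buffers Are Empty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cognitive radio uplink whose $N$ secondary users have an average interference budget that exceeds the minimum needed for stability by $\epsilon$. A priority scheduler with one power per user reacts only to which buffers are empty. We ask how small the average delay can be, as $\epsilon\to0$, for a memoryless policy that observes nothing else. The model is in continuous time, with Poisson arrivals, known statistics, fading-averaged rates, and interference-minimizing powers strictly inside the power limits. The answer depends on the number of users. For $N\le2$ the delay is $\Omega(1/(\epsilon\log(1/\epsilon)))$. For $N=3$ we give a policy with delay $O(\epsilon^{-2/3}\log^{1/3}(1/\epsilon))$. For $N\ge4$ we give one with delay $O(\epsilon^{-1/2}\log(1/\epsilon))$, which is within a logarithmic factor of the best policy that knows all backlogs and the entire past. In contrast, policies that fix a priority list and a power vector for each busy period have delay $\Omega(1/\epsilon)$ for every $N$.
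\end{abstract}

\section{Introduction}

In an underlay cognitive radio uplink, the secondary users (SUs) must limit the average interference they cause to a primary user. Slower transmission causes less interference per bit, but it lengthens the queues. The delay therefore diverges as the interference budget falls to the least value that supports the traffic. How fast it diverges depends on what the base station (BS) knows about the buffers.

Ewaisha and Tepedelenlio\u{g}lu \cite{ET,ETj}, building on Li and Neely \cite{LN}, control this uplink with frame-based policies. Their DOAC policy chooses a priority list and one power per SU at the start of each frame, and keeps both until the system next empties. Within a frame the BS needs very little: its action is a function of the current set of nonempty buffers, which we call the \emph{busy set}. Priority lists are only a few of these functions. This paper asks what the best function of the busy set can achieve.

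The benchmark is the square-root law of Berry and Gallager \cite{BG}. On a link with a strictly convex power-rate curve, operating within $\epsilon$ of the minimum average power forces a delay of $\Omega(\epsilon^{-1/2})$. They approach this bound by serving slightly slower than the arrivals below a large backlog threshold, and slightly faster above it. Neely \cite{Neely} obtains $O(\epsilon^{-1/2}\log(1/\epsilon))$ for multiuser downlinks using exact backlogs. Both methods must tell a long queue from a short one, which an empty-buffer flag appears unable to do.

Rates that depend only on the busy set have been studied for other purposes. For one queue they are the gated-static speeds of \cite{WAT}. For several queues they define coupled processors and homogeneous random walks in an orthant \cite{FI,FMM}, where the main questions have been stability and stationary laws. Gamarnik \cite{Gam} shows that such walks can simulate counter machines, so using queues as memory is not a new idea. His construction prescribes the transitions, whereas every queue here receives random arrivals that the BS cannot control. The schedulers of \cite{Mohan} combine empty-buffer observations with a memory of past polling times. We know of no earlier result on the power-delay exponent of memoryless busy-set control with several queues.

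For the model of Section~\ref{Model}, with excess budget $\epsilon$, we contribute: i) a busy-set policy for $N\ge4$ whose delay has the same order as Neely's bound, although it never reads a backlog; ii) a busy-set policy for $N=3$ with exponent at most $2/3$; and iii) converses showing that the exponent is $1$ for busy-set policies with $N\le2$, and for frame-based policies with any $N$. Thus a busy-set policy can improve on the exponent of priority lists if and only if $N\ge3$. Table~\ref{Summary} collects the bounds. The exact exponent for $N=3$ is left open.

\begin{table}[h]
\centering
\caption{Order of the Best Sum Delay as $\epsilon\to0$}
\label{Summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Policy class & Lower bound & Upper bound\\ \hline
Frame-based, any $N$ & $\epsilon^{-1}$ & $\epsilon^{-1}$\\
Busy-set, $N\le2$ & $\epsilon^{-1}/\log(1/\epsilon)$ & $\epsilon^{-1}$\\
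Busy-set, $N=3$ & $\epsilon^{-1/2}$ & $\epsilon^{-2/3}\log^{1/3}(1/\epsilon)$\\
Busy-set, $N\ge4$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/2}\log(1/\epsilon)$\\ \hline
\end{tabular}
\end{table}

Section~\ref{Model} sets up the problem. Section~\ref{Policy} constructs and analyzes the two policies, Section~\ref{Comparison} proves the lower bounds, and Section~\ref{Conclusion} concludes.

\section{System Model and Problem Statement}
\label{Model}
We use a continuous-time version of the uplink in \cite{ET}. That model is slotted, but each packet spans many slots and its delays are evaluated with continuous-time priority-queue formulas. Accordingly, we average over the fading and let the BS divide the channel time among the SUs.

\subsection{Channel and Interference Model}
When SU $i$ holds the channel at power $P\in[P_{\min},P_{\max}]$, where $P_{\min}>0$, it sends
\[
\mu_i(P)=\E[\log(1+P\gamma_i)]/L
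\]
packets per unit time and causes interference $\bar g_iP$. Here $L$ is the packet length, $\bar g_i>0$, and the gain $\gamma_i\ge0$ is bounded and not almost surely zero. At each instant the BS chooses powers $P_i$ and time shares $\tau_i\ge0$ with $\sum_i\tau_i\le1$. An empty buffer gets $\tau_i=0$. As in DOAC, these choices do not use the instantaneous gains.

\subsection{Queuing Model}
Packets arrive in independent Poisson streams of rates $\lambda_i>0$. The buffers are unbounded and initially empty. Buffer $i$ is drained in order of arrival at rate $\tau_i\mu_i(P_i)$. Let $n_i(t)$ be its number of unfinished packets. The sum of the average delays, written through Little's law, and the average interference are
\[
W=\sum_{i}\limsup_{t\to\infty}\frac1{\lambda_it}\int_0^t\E[n_i(s)]\,ds,\qquad
I=\limsup_{t\to\infty}\frac1t\int_0^t\E\Big[\sum_i\tau_i(s)\bar g_iP_i(s)\Big]ds .
\]

\subsection{Frame-Based and Busy-Set Policies}
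A general policy may use the backlogs and the entire past. A frame is an idle period of the system together with the busy period that follows it.

\begin{Def}
A \emph{frame-based policy} chooses a preemptive priority list and a power vector at the start of each frame, possibly using the past, and applies them without idling throughout that frame's busy period. A \emph{busy-set policy} chooses all shares and powers as a fixed function of the current set $B$ of nonempty buffers.
\end{Def}

In both classes the policy may be designed using the system statistics and the budget.

\subsection{Problem Statement}
The least interference that supports the traffic is
\begin{equation}
\label{Static}
\Imin=\min\Big\{\sum_i\frac{\lambda_i\bar g_iP_i}{\mu_i(P_i)}\;:\;\sum_i\frac{\lambda_i}{\mu_i(P_i)}\le1,\ \ P_{\min}\le P_i\le P_{\max}\Big\}.
\end{equation}
\emph{We assume throughout that \eqref{Static} has a minimizer with $P_{\min}<P_i^*<P_{\max}$ for all $i$.} Within each class of policies, the problem is
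\begin{equation}
\label{Prob}
\text{minimize } W\quad\text{subject to}\quad I\le\Imin+\epsilon .
\end{equation}
The formulation in \cite{ET} also has individual delay limits. Our lower bounds remain valid when these are added, and our policies meet any limits that exceed the stated bounds on $W$.

The system is fixed while $\epsilon\to0$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the system, but not on $\epsilon$ or on the policy.

\section{Proposed Policy}
\label{Policy}
We first rewrite \eqref{Prob} in terms of a server of nominal speed one. Since $P/\mu_i(P)$ is strictly increasing, the load constraint in \eqref{Static} is tight. Put $\ell_i=1/\mu_i(P_i^*)$ and $\rho_i=\lambda_i\ell_i$, so that $\sum_i\rho_i=1$. Let $q_i$ be the time needed to empty buffer $i$ at power $P_i^*$. It jumps by $\ell_i$ at each arrival and is drained at rate $r_i=\tau_is_i$, where $s_i=\ell_i\mu_i(P_i)$ is the \emph{speed} of SU $i$. Write $Q=\sum_iq_i$ and $r=\sum_ir_i$.

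For a $C^1$ function $F(q)$, define
\begin{equation}
\label{Gen}
\cL F=\sum_i(\rho_i-r_i)\,\partial_iF+\sum_i\lambda_i\big[F(q+\ell_ie_i)-F(q)-\ell_i\,\partial_iF\big].
\end{equation}
We call the two sums the \emph{drift term} and the \emph{jump term}. The jump term is zero for linear $F$, nonnegative for convex $F$, and bounded when $\nabla F$ is Lipschitz. If $F$ and $\nabla F$ grow at most exponentially, Dynkin's formula gives $\E F(q(t))-F(0)=\int_0^t\E[\cL F]\,ds$.

Suppose $W<\infty$. Then $\E Q(t_n)$ is bounded along some sequence $t_n\to\infty$. We write $\av{f}$ for the limit of $t_n^{-1}\int_0^{t_n}\E f\,ds$, passing to a subsequence on which the countably many averages used below converge. We also write $p(\mathcal E)=\av{\one(\mathcal E)}$. Dynkin's formula shows that
\begin{equation}
\label{Balance}
\av{\cL F}=0\ \text{ if $\nabla F$ is bounded},\qquad
\av{f}\ge0\ \text{ if $F\ge0$ and $\cL F\le f$}.
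\end{equation}
In particular $\av{r_i}=\rho_i$. Since $n_i=\lceil q_i/\ell_i\rceil$, we have $\av Q\le CW$.

Under a busy-set policy, $B$ can only shrink between arrivals, so $q(t)$ is a well-defined Markov process. We call the policy \emph{stable} if the mean frame length and the time average of $\E Q$ are finite. The averages are then ordinary limits, by regeneration, and $W\le C(1+\av Q)$. A sufficient condition for stability is that $r>0$ whenever $B\ne\emptyset$ and
\begin{equation}
\label{Foster}
\cL F\le a-a'Q\quad\text{for some $F\ge0$ and some $a,a'>0$}.
\end{equation}
Indeed, \eqref{Foster} bounds the time average of $\E Q$ by $a/a'$. So $Q\le2a/a'$ at least half of the time, and from there a bounded interval without arrivals empties the system. The idle fraction is thus positive, which makes the mean frame length finite.

The first lemma says that the excess interference measures the variance of the total service rate.

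\begin{lma}
\label{Cost}
Every policy with $W<\infty$ satisfies $I-\Imin\ge c\av{(1-r)^2}$. Conversely, there is $\delta_0>0$ such that any rates $r_i(B)\ge0$ that vanish for $i\notin B$ and have $r\le1+\delta_0$ can be realized by a busy-set policy which, if stable, satisfies $I-\Imin\le C\av{(1-r)^2}$.
\end{lma}
\begin{proof}
The interference of SU $i$ at speed $s$ is $h_i(s)=\bar g_i\mu_i^{-1}(s/\ell_i)$. This function is smooth, with $h_i(0)=0$ and $h_i''>0$. The Lagrange condition for \eqref{Static} says that $h_i'(1)-h_i(1)$ has the same value $\nu>0$ for all $i$. Hence
\[
h_i(s)=h_i'(1)s-\nu+\beta_i(s),\qquad c(s-1)^2\le\beta_i(s)\le C(s-1)^2,
\]
for all available speeds. Let $\tau_0=1-\sum_i\tau_i$. Using $\av{r_i}=\rho_i$ and $\Imin=\sum_i\rho_ih_i'(1)-\nu$, we get
\[
\Big\langle\sum_i\tau_ih_i(s_i)\Big\rangle-\Imin=\Big\langle\nu\tau_0+\sum_i\tau_i\beta_i(s_i)\Big\rangle .
\]
Jensen's inequality gives $\tau_0+\sum_i\tau_i(s_i-1)^2\ge(1-r)^2$, which proves the first claim.

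For the second, choose $\delta_0$ so that every SU can use all speeds in $[1-\delta_0,1+\delta_0]$. If $r\ge1-\delta_0$, take $s_i=r$ and $\tau_i=r_i/r$. Otherwise take $s_i=1$ and $\tau_i=r_i$. In both cases $\nu\tau_0+\sum_i\tau_i\beta_i(s_i)\le C(1-r)^2$.
\end{proof}

From now on we specify a policy by its rates and realize it as in this proof. We need two more estimates. The second is a version of Hajek's drift bound \cite{Hajek}.

\begin{lma}
\label{Spread}
Let $\Lambda=\sum_ia_iq_i$ with $c\le\max_i|a_i|\le C$. For every $u\ge1$,
\[
\cL\sqrt{\Lambda^2+u^2}\ \ge\ -|\cL\Lambda|+\frac cu\,\one(|\Lambda|\le u).
\]
\end{lma}
\begin{proof}
The function $z\mapsto\sqrt{z^2+u^2}$ is convex with slope in $[-1,1]$. Its second derivative is at least $c/u$ for $|z|\le u+C$. Apply \eqref{Gen}, keeping only the jump of an SU with the largest $|a_i|$.
\end{proof}

\begin{lma}
\label{Tail}
Under a stable busy-set policy, let $\Phi$ be $C^1$ with $|\nabla\Phi|\le C$. Suppose $\cL\Phi\le-\eta$ on $\{\Phi\ge a\}$, where $0<\eta\le1$. Then $p(\Phi\ge a+z)\le C\eta^{-1}e^{-c\eta z}$ for all $z\ge0$.
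\end{lma}
\begin{proof}
Let $F=e^{\omega(\Phi-a)}$ with $0<\omega\le1$. The jumps of $\Phi$ are bounded, so $\cL F\le F(\omega\cL\Phi+C\omega^2)$. For $\omega=c\eta$ this is at most $-\omega\eta F/2$ on $\{\Phi\ge a\}$ and at most $C\omega$ elsewhere. By \eqref{Balance}, $\av{F\one(\Phi\ge a)}\le C/\eta$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Policy for Four or More Users}
If $N>4$, let $q_4$, $\rho_4$ and $r_4$ stand for sums over SUs $4,\dots,N$, and give the rate $r_4$ to the first busy SU of this group. Define
\[
x_i=q_i/\rho_i,\qquad y_i=r_i/\rho_i,\qquad \xi=\one(q_1>0)-\one(q_2>0),
\]
so that $\cL x_i=1-y_i$. The policy has three small positive parameters $\delta$, $\kappa$ and $\theta$.

\medskip
\noindent{\bf Seesaw Policy}:
\begin{enumerate}
\item If queues 1 and 2 are both busy, serve only these two, with $y_1=y_2=(1+\delta)/(\rho_1+\rho_2)$.
\item Otherwise give $y_i=\theta$ to the busy one of them, if there is one. In addition:
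\begin{enumerate}
\item if queues 3 and 4 are both busy, serve them so that $r=1+\delta$ and $y_4-y_3=\xi$;
\item if exactly one of them is busy, serve it so that $r=1-\kappa$;
\item if both are empty, serve nothing more.
\end{enumerate}
\end{enumerate}

In case 2a the rates are $y_3=(R-\rho_4\xi)/(\rho_3+\rho_4)$ and $y_4=(R+\rho_3\xi)/(\rho_3+\rho_4)$, where $R=1+\delta-r_1-r_2\ge1-\theta$. They are nonnegative for small $\theta$. Every rule depends only on $B$.

\subsection{Motivation and Performance of the Seesaw Policy}
The intuition is as follows. Queues 1 and 2 are served almost only in pairs, like the inputs of an assembly queue \cite{Harrison}. Their difference is a random walk pulled toward zero at rate $\theta$. Its sign persists for times of order $\theta^{-2}$ and appears in the busy set as $\xi$. Rule 2a uses this sign to tilt the backlog between queues 3 and 4. If $Q$ is much smaller than $\theta^{-2}$, the tilting often empties one of them, and rule 2b slows the server. If $Q$ is much larger, this rarely happens. The policy thus imitates a threshold at a backlog of order $\theta^{-2}$. The main task in the proof is to show that the expensive case 2c almost never occurs.

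\begin{thm}
\label{Four}
Let $N\ge4$. For all small $\epsilon$, the Seesaw policy with suitable parameters satisfies $I\le\Imin+\epsilon$ and
\[
W\le C\epsilon^{-1/2}\log(1/\epsilon).
\]
\end{thm}
\begin{proof}
Take
\[
\kappa=H\delta,\qquad \theta^2=\frac{\delta}{M\log(1/\delta)},
\]
where the constants $H,M\ge1$ are fixed in Step 4 and $\delta$ is then taken small. Let $J$ and $J_0$ be the indicators of cases 2b and 2c. Put
\[
X=x_1+x_2,\qquad Z=x_1-x_2,\qquad D=x_3-x_4,\qquad U=Z+\theta D .
\]

\emph{Step 1: Linear drifts.} We have $\cL Q=-\delta$ in cases 1 and 2a, $\cL Q=\kappa$ in case 2b, and $1/2\le\cL Q\le1$ in case 2c. In every case $\cL Z=-\theta\xi$, so
\[
\cL U=\theta(y_4-y_3-\xi).
\]
This vanishes in cases 1 and 2a. In case 2b the busy queue $i\in\{3,4\}$ has $1+c\le y_i\le C$, because $\rho_i<1$. So $\cL U$ has the sign opposite to $D$ and magnitude at least $c\theta$. In case 2c, $D=0$. Therefore
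\begin{equation}
\label{Udrift}
|\cL U|\le C\theta(J+J_0),\qquad D\,\cL U\le-c\theta(q_3+q_4)J .
\end{equation}

\emph{Step 2: Stability.} The quadratic form $G=Z^2+\theta x_1x_2$ is positive definite in $(x_1,x_2)$ and satisfies $Z^2\le G\le X^2$. Its jump term is $\sigma^2=1/\lambda_1+1/\lambda_2$. Its drift term is $-\theta(y_1-1)X$ in case 1, and $-2\theta X+\theta X$ in case 2. Since $\rho_1+\rho_2<1$, there is a constant $c_1>0$ with
\begin{equation}
\label{Gdrift}
\cL G\le\sigma^2-3c_1\theta X .
\end{equation}
Next, $\cL Q\le-\delta+2\kappa J+2J_0$ and $Q\le X+q_3+q_4$, while $Q\le|Z|$ in case 2c. Together with \eqref{Udrift}, this gives
\begin{align*}
\cL (Q^2)&\le C-2\delta Q+4\kappa X+4\kappa(q_3+q_4)J+4|Z|J_0,\\
\cL (U^2)&\le C+C\theta X-c\theta^2(q_3+q_4)J .
\end{align*}
Let $A\ge1$ be a large constant multiple of $\kappa/\theta^2$. Then the terms in $J$ can be dropped, and
\begin{equation}
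\label{Vdrift}
\cL(Q^2+AU^2)\le CA(1+\theta X)-2\delta Q+4|Z|J_0 .
\end{equation}
Adding a sufficiently large multiple of \eqref{Gdrift} yields \eqref{Foster}, so the policy is stable. By \eqref{Balance} and \eqref{Gdrift}, $\theta\av X\le C$.

\emph{Step 3: The tail of $Z$.} Let $u=2\sigma^2/(c_1\theta)$ and $Y=\sqrt{G+u^2}$. The gradient of $Y$ is bounded, since $|\nabla G|\le C\sqrt G$. Concavity of the square root gives $\cL Y\le\cL G/(2Y)$. If $G\ge u^2$, then $X/Y\ge1/\sqrt2$. Hence
\begin{equation}
\label{Ydrift}
\cL Y\le c_1\theta\big[\tfrac14-\one(G\ge u^2)\big].
\end{equation}
Since $|Z|\le Y$, Lemma~\ref{Tail} gives $p(|Z|\ge\sqrt2u+z)\le C\theta^{-1}e^{-c\theta z}$. With $m=\theta^{-3/2}$ and $\delta$ small, it follows that
\begin{equation}
\label{Ztail}
\av{(1+|Z|)\one(|Z|>m)}\le\delta^2 .
\end{equation}

\emph{Step 4: Case 2c is rare.} Let $c_2$ be the constant in Lemma~\ref{Spread} for $\Lambda=U$, and define
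\[
\phi=Q+\frac{8\delta u}{c_2}\sqrt{U^2+4u^2}-\frac{4\delta}{c_1\theta}\,Y .
\]
Both coefficients are $O(\delta/\theta)$ and tend to zero, so $\nabla\phi$ is bounded independently of $H$ and $M$ for small $\delta$. Lemma~\ref{Spread}, \eqref{Udrift} and \eqref{Ydrift} give
\[
\cL\phi\ge\cL Q-C_1\delta(J+J_0)-\delta+4\delta\,\one(|U|\le2u)+4\delta\,\one(G\ge u^2),
\]
where $C_1$ does not depend on $H$ or $M$. Fix $H=\max(1,C_1)$. By Step 1, the first two terms then sum to at least $-\delta$. So $\cL\phi\ge2\delta$ unless both indicators vanish.

Suppose both vanish. Then $|Z|<u$ and $|U|>2u$, so $|D|>u/\theta$ and
\[
Q\ge\min(\rho_3,\rho_4)\,u/\theta=3c_3\theta^{-2},
\]
which defines the constant $c_3$. Also $Y\le\sqrt2u$, so the negative term of $\phi$ is $O(\delta\theta^{-2})$. Thus $\phi>2c_3\theta^{-2}$.

We have shown that $\cL\phi\ge2\delta$ on $\{\phi\le2c_3\theta^{-2}\}$. Lemma~\ref{Tail}, applied to $-\phi$, gives
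\[
p(\phi\le c_3\theta^{-2})\le C\delta^{-1}e^{-c\delta/\theta^2}=C\delta^{cM-1}\le\delta^2
\]
once $M$ is fixed large enough. In case 2c with $|Z|\le m$, we have $Q\le m$ and $U=Z$, so $\phi\le2m<c_3\theta^{-2}$. Combining this with \eqref{Ztail} yields $\av{J_0}\le2\delta^2$.

\emph{Step 5: Interference and delay.} Outside case 2c, $|1-r|\le\kappa$. So Lemma~\ref{Cost} gives
\[
I-\Imin\le C(\kappa^2+\av{J_0})\le C\delta^2 .
\]
Moreover, $\av{|Z|J_0}\le2m\delta^2+\delta^2\le1$. Averaging \eqref{Vdrift} gives $\av Q\le CA/\delta\le C\delta^{-1}\log(1/\delta)$. Take $\delta=c\sqrt\epsilon$.
\end{proof}

\subsection{Policy for Three Users}
With three SUs there is no second pair of queues to tilt. We keep the notation $x_i$, $y_i$ and $Z=x_1-x_2$, and use Table~\ref{ThreeRates}, in which unlisted rates are zero. Now $Z$ wanders freely on the positive side and is pushed back slowly from the negative side. The server slows down during these returns, which steers the backlog away from zero.

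\begin{table}[h]
\centering
\caption{The Three-User Policy}
\label{ThreeRates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Busy set & Rates & $(\cL Q,\cL Z)$\\ \hline
$\{1,2\}$, $\{1,2,3\}$ & $y_1=y_2=(1+\delta)/(\rho_1+\rho_2)$ & $(-\delta,0)$\\
$\{3\}$, $\{1,3\}$ & $r_3=1+\delta$ & $(-\delta,0)$\\
$\{1\}$ & $r_1=1+\delta$ & $(-\delta,-(1+\delta)/\rho_1)$\\
$\{2,3\}$ & $y_2=\theta$, $r_3=1-\kappa-\rho_2\theta$ & $(\kappa,\theta)$\\
$\{2\}$ & $y_2=\theta$ & $(1-\rho_2\theta,\theta)$\\
$\emptyset$ & none & $(1,0)$\\ \hline
\end{tabular}
\end{table}

The analysis uses a harmonic test function of the kind that Varadhan and Williams \cite{VW} use for reflected Brownian motion in a wedge.

\begin{thm}
\label{Three}
Let $N=3$. For all small $\epsilon$, the policy of Table~\ref{ThreeRates} with suitable parameters satisfies $I\le\Imin+\epsilon$ and
\[
W\le C\epsilon^{-2/3}\log^{1/3}(1/\epsilon).
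\]
\end{thm}
\begin{proof}
Take $\theta=\sqrt{\delta\log(1/\delta)}$ and $\kappa=H\theta$, where $H\ge1$ is fixed in Step 2. Let $J=\one(B=\{2,3\})$ and $J_0=\one(B\subseteq\{2\})$.

\emph{Step 1: Stability and backlog.} Put $S=x_2-(1-\theta/2)x_1$, so that $S\ge-Z$. If $S>0$, then queue 2 is busy. In that case $\cL S=-\theta(y_1-1)/2$ if queue 1 is busy, and $\cL S=-\theta/2$ otherwise. Hence $\cL S\le-c\theta$ on $\{S>0\}$, and
\[
\cL\big((S^+)^2\big)\le C-c\theta S^+ .
\]
Let $V=Q^2+((Q-3HZ)^+)^2$. Its drift term is at most $-2\delta Q$ in the first two rows of the table. The same holds in the third row, where $Q=\rho_1Z$ and so $(Q-3HZ)^+=0$. In the fourth row $Z<0$ and $\cL(Q-3HZ)=-2\kappa$, so the drift term is at most $2\kappa Q-4\kappa Q\le-2\delta Q$. In the last two rows $Q\le|Z|=S$. Therefore
\begin{equation}
\label{V3}
\cL V\le C-2\delta Q+CS^+J_0 .
\end{equation}
Adding a large multiple of $(S^+)^2$ to $V$ gives \eqref{Foster}, so the policy is stable.

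The table shows that $\cL Q\ge-\delta$ and $(\cL Z)^+\le(\cL Q)^+$. Since $\av{\cL Q}=\av{\cL Z}=0$, we obtain
\begin{equation}
\label{Flows}
\kappa\av J+\tfrac12\av{J_0}\le\delta,\qquad \av{|\cL Q|+|\cL Z|}\le4\delta .
\end{equation}
Let $m=M\theta^{-1}\log(1/\delta)$, so that $m\delta=M\theta$. For a large constant $M$, Lemma~\ref{Tail} gives
\begin{equation}
\label{Stail}
\av{(1+S)\one(S\ge m)}\le\delta^2 .
\end{equation}
Thus $\av{S^+J_0}\le2m\delta+\delta^2\le1$, and \eqref{V3} yields $\av Q\le C/\delta$.

\emph{Step 2: A nearly harmonic function.} Let $j_i$ be the jump of $(Q,Z)$ at an arrival to SU $i$. These vectors span $\mathbb R^2$. Choose a real-linear bijection $T:\mathbb R^2\to\mathbb C\cong\mathbb R^2$ such that $\sum_i\lambda_i(Tj_i)(Tj_i)^{\top}$ is twice the identity matrix. Set
\[
\zeta=T(Q+\rho_1m,\;Z+m).
\]
Then $c(m+Q)\le|\zeta|\le C(m+Q)$, and $\zeta$ stays in an open half-plane on which $\log\zeta$ has a branch. By Taylor's theorem, the jump term of a smooth function of $\zeta$ is its Laplacian plus an error controlled by its third derivatives within a bounded distance.

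Let $v_0=(\rho_1,1)$, $v_1=(1,0)$ and $v_2=(0,-1)$. Since $\rho_1v_1=v_0+v_2$, we may compose $T$ with an orthogonal map so that
\[
0=\arg Tv_0<\arg Tv_1<\arg Tv_2=\varphi<\pi .
\]
Define
\[
f=\mathrm{Re}\big(e^{-\mathrm i\varphi/2}\log\zeta\big)+C_2|\zeta|^{-1}.
\]
The first summand is harmonic, so its jump term is $O(|\zeta|^{-3})$. The jump term of $|\zeta|^{-1}$ is $|\zeta|^{-3}+O(|\zeta|^{-4})$. Fix $C_2$ so large that the jump term of $f$ is nonnegative for all large $m$.

Suppose $Z\ge-m$. Then
\[
\zeta=(Z+m)Tv_0+(Q-\rho_1Z)Tv_1
\]
has nonnegative coefficients, so $\arg(Tv_k/\zeta)\in[0,\varphi]$ for $k=1,2$. The derivative of the first summand of $f$ along $v_k$ is therefore
\[
\mathrm{Re}\big(e^{-\mathrm i\varphi/2}\,Tv_k/\zeta\big)\ge\cos(\varphi/2)\,|Tv_k|/|\zeta| .
\]
The gradient of the second summand is $O(|\zeta|^{-2})$. Hence, for small $\delta$,
\[
c/|\zeta|\le\partial_Qf\le C/|\zeta|,\qquad -C/|\zeta|\le\partial_Zf\le0,
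\]
with constants independent of $H$.

Still assuming $Z\ge-m$, the drift term of $f$ is at least $-C\delta/|\zeta|$ in the first three rows of the table. In the fourth row it is at least $(cH-C)\theta/|\zeta|$, and we fix $H$ to make this nonnegative. In the last two rows $Q\le m$, so it is at least $c/m$. When $Z<-m$, we use only $|\nabla f|\le C/m$. Altogether,
\begin{equation}
\label{fdrift}
\cL f\ge\frac cm J_0-\frac{C\delta}{|\zeta|}-\frac Cm\one(Z<-m).
\end{equation}

\emph{Step 3: Interference.} The Laplacian of $|\zeta|$ is $1/|\zeta|$, so
\[
\cL|\zeta|\ge c/|\zeta|-C(|\cL Q|+|\cL Z|).
\]
By \eqref{Balance} and \eqref{Flows}, $\av{1/|\zeta|}\le C\delta$. Averaging \eqref{fdrift} and using \eqref{Stail} now gives $\av{J_0}\le Cm\delta^2\le C\theta\delta$. By Lemma~\ref{Cost} and \eqref{Flows},
\[
I-\Imin\le C\big(\delta^2+\kappa^2\av J+\av{J_0}\big)\le C\delta^{3/2}\log^{1/2}(1/\delta).
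\]
Take $\delta=c\,\epsilon^{2/3}\log^{-1/3}(1/\epsilon)$ and recall that $\av Q\le C/\delta$.
\end{proof}

\section{Comparison with Other Policies}
\label{Comparison}
A fixed priority list with all speeds equal to $1+c\epsilon$ is both a frame-based and a busy-set policy. Its idle fraction is at most $c\epsilon$, so it meets the budget by Lemma~\ref{Cost}. The Pollaczek-Khinchine formula gives $W\le C/\epsilon$.

The next theorem shows that frame-based policies cannot improve this order, and that busy-set policies with two SUs gain at most a logarithm. Part (a) is the Berry-Gallager bound \cite{BG}, which we prove in our model for completeness.

\begin{thm}
\label{Lower}
Let $\epsilon$ be small and suppose a policy satisfies $I\le\Imin+\epsilon$.
\begin{enumerate}
\item[(a)] For any policy, $W\ge c\,\epsilon^{-1/2}$.
\item[(b)] For a frame-based policy, $W\ge c/\epsilon$.
\item[(c)] For a busy-set policy with $N\le2$, $W\ge c/(\epsilon\log(1/\epsilon))$.
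\end{enumerate}
\end{thm}
\begin{proof}
We may assume $W<\infty$, and it suffices to bound $K=2+\av Q$ from below. Lemma~\ref{Cost} gives $\av{(1-r)^2}\le C\epsilon$, and in particular $p(Q=0)\le C\epsilon$.

For $\Lambda$ as in Lemma~\ref{Spread}, put $A=\av{|\cL\Lambda|}$. Since $|\Lambda|\le CQ$, averaging that lemma gives the first inequality below. The second follows from Markov's inequality with $u=\lceil2K\rceil$:
\begin{equation}
\label{Anti}
p(Q\le u)\le CAu\quad(u=1,2,\dots),\qquad A\ge c/K .
\end{equation}
These bounds and $\av{\cL\Lambda}=0$ remain valid if the coefficients of $\Lambda$ change when the system is empty, because such a change does not move $\Lambda$.

(a) Take $\Lambda=Q$. Then $A=\av{|1-r|}\le C\sqrt\epsilon$, and \eqref{Anti} applies.

(b) Take $\Lambda=\sum_iq_i/s_i$, with the speeds of the current frame. The power limits keep these coefficients between two positive constants. We have $\cL\Lambda=\tilde\rho-\one(Q>0)$, where $\tilde\rho=\sum_i\rho_i/s_i$. A frame with $\tilde\rho>1$ has a positive probability of lasting forever with linearly growing backlog. Since $W<\infty$, almost surely no such frame is used. Thus $(\cL\Lambda)^+\le\one(Q=0)$ and $A=2\av{(\cL\Lambda)^+}\le C\epsilon$.

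(c) If $N=1$, the rate while busy is a constant, which is at least one because $\av r=1$. Taking $\Lambda=Q$ gives $A\le2p(Q=0)\le C\epsilon$.

Let $N=2$, and write the busy sets as $\emptyset$, $1$, $2$ and $12$. Let $p_B$ be the fraction of time spent in $B$, and let $d_B=1-r(B)$. Then
\[
\sum_Bp_Bd_B^2\le C\epsilon .
\]
Both buffers are busy whenever both have received a packet within a short fixed time. So $p_{12}\ge c$, and hence $d_{12}^2\le C\epsilon$. If $r_i(12)<\rho_i$ for both $i$, then with positive probability both queues grow linearly forever. We may therefore label the SUs so that $r_1(12)\ge\rho_1$. Set
\[
\eta=\frac{d_2-d_{12}}{r_1(12)},\qquad \Lambda=Q-\eta q_1 .
\]
Here $|\eta|\le C$ and the coefficient of $q_2$ is one, so \eqref{Anti} holds. The drift $\cL\Lambda$ has the same value $d_2-\eta\rho_1$ on the busy sets $2$ and $12$. Since its average is zero,
\begin{equation}
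\label{Abound}
A\le2\av{|\cL\Lambda|\,\one(q_2=0)}\le C\big(p_1(|d_1|+|\eta|)+\epsilon\big).
\end{equation}

If $d_1>\rho_2/2$, then $p_1\le C\epsilon$, so $A\le C\epsilon$ and we are done. Assume instead that $d_1\le\rho_2/2$. Then $\cL q_1=d_1-\rho_2\le-\rho_2/2$ on the busy set $1$, and $\cL q_1\le0$ on $12$. From $\av{\cL q_1}=0$ we get $p_1\le C(p_2+\epsilon)$. It follows that
\[
p_1\eta^2\le C(p_2d_2^2+\epsilon+d_{12}^2)\le C\epsilon,
\]
and \eqref{Abound} becomes
\begin{equation}
\label{Abound2}
A\le C\big(\sqrt{\epsilon p_1}+\epsilon\big).
\end{equation}

To bound $p_1$, let $F=\sqrt{1+\Lambda^2+q_1^2}$. It lies between constant multiples of $1+Q$, its gradient is bounded, and its Hessian is $O(1/(1+Q))$. On the busy set $1$ we have $q_1/F\ge c-c/(1+Q)$. Therefore
\[
\cL F\le|\cL\Lambda|+\frac{q_1}{F}\cL q_1+\frac C{1+Q}\le|\cL\Lambda|-c\,\one(B=1)+\frac C{1+Q},
\]
so $p_1\le C(A+\av{1/(1+Q)})$. By \eqref{Anti},
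\[
\Big\langle\frac1{1+Q}\Big\rangle\le\frac1K+\sum_{k=0}^{\lceil\log_2K\rceil}2^{1-k}\,p(Q\le2^k)\le CA\log K .
\]
Hence $p_1\le CA\log K$, and \eqref{Abound2} gives $A\le C\epsilon\log K$. Since $A\ge c/K$, we conclude that $K\log K\ge c/\epsilon$.
\end{proof}

Part (b) covers DOAC and its low-complexity variant. It does not conflict with the optimality theorem of \cite{ET}, which compares frame-based policies in light traffic. For $N\ge4$ and small $\epsilon$, however, every frame-based policy that meets the budget has at least $c\,\epsilon^{-1/2}/\log(1/\epsilon)$ times the delay of the Seesaw policy.

\section{Conclusion}
\label{Conclusion}
We asked what a memoryless BS can achieve near the minimum interference when it sees only which buffers are empty. In the continuous-time model with fading-averaged rates and interior optimal powers, the delay exponent is $1$ for one or two SUs, at most $2/3$ for three, and $1/2$ for four or more. The last value is optimal even with full backlog information, while frame-based priority policies stay at exponent $1$.

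The exact exponent for three SUs remains open, so we have not shown that four are necessary to reach $1/2$. The logarithmic factors are also undetermined. Our bounds are asymptotic with unoptimized constants, and they do not cover schedulers that react to instantaneous channel gains.

\begin{thebibliography}{99}
\bibitem{ET} A. Ewaisha and C. Tepedelenlio\u{g}lu, ``Delay optimal joint scheduling-and-power-control for cognitive radio uplinks,'' arXiv:1612.07394, 2016.
\bibitem{ETj} A. Ewaisha and C. Tepedelenlio\u{g}lu, ``Joint scheduling and power-control for delay guarantees in heterogeneous cognitive radios,'' arXiv:1602.08010, 2016.
\bibitem{LN} C.-p. Li and M. J. Neely, ``Delay and power-optimal control in multi-class queueing systems,'' arXiv:1101.2478, 2011.
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 5, 2002.
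\bibitem{Neely} M. J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 9, 2007.
\bibitem{WAT} A. Wierman, L. L. H. Andrew, and A. Tang, ``Power-aware speed scaling in processor sharing systems,'' in \emph{Proc. IEEE INFOCOM}, 2009.
\bibitem{FI} G. Fayolle and R. Iasnogorodski, ``Two coupled processors: The reduction to a Riemann-Hilbert problem,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 47, 1979.
\bibitem{FMM} G. Fayolle, V. A. Malyshev, and M. V. Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge Univ. Press, 1995.
\bibitem{Gam} D. Gamarnik, ``On deciding stability of constrained homogeneous random walks and queueing systems,'' \emph{Math. Oper. Res.}, vol. 27, no. 2, 2002.
\bibitem{Mohan} A. Mohan, A. Chattopadhyay, S. V. Vatsa, and A. Kumar, ``A low-delay MAC for IoT applications: Decentralized optimal scheduling of queues without explicit state information sharing,'' arXiv:2105.11213, 2021.
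\bibitem{Hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, no. 3, 1982.
\bibitem{Harrison} J. M. Harrison, ``Assembly-like queues,'' \emph{J. Appl. Probab.}, vol. 10, no. 2, 1973.
\bibitem{VW} S. R. S. Varadhan and R. J. Williams, ``Brownian motion in a wedge with oblique reflection,'' \emph{Comm. Pure Appl. Math.}, vol. 38, no. 4, 1985.
\end{thebibliography}

\end{document}
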